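# The Memory Cost of Reproducible Heavy Key Detection in Network Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

The answers of a counter-based traffic summary vary with the arrival order, and those of a sketch vary with the hash seed. The hybrid LD-Sketch of Huang and Lee varies with both. We study the memory needed to suppress this variation on insertion-only streams of volume at most $U$. Each estimate must lie within root-mean-square distance $\sigma$ of a reference value, which depends only on the true sums of the keys and may be wrong by $T$. Up to logarithmic factors, $U/(\sigma+1)$ Misra–Gries counters suffice, and so does a deterministic linear sketch with $(U/T)^2$ counters. We prove that, when these two quantities and the key space are large enough, no algorithm beats the better of the two by more than polylogarithmic factors. For randomized algorithms, the proof requires $\sigma\ge\max\{\sqrt T,\log U\}$ or $T^3\ge (U\log U)^2$. For deterministic algorithms, it covers every integer $0\le\sigma\le T-1$.

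## 1. Introduction

An operator who receives a heavy hitter alarm may check it against a second monitor, or replay the traffic later. Such a check is most useful when equal traffic produces nearly equal answers. Two effects prevent this:

- *Arrival order.* A counter array [13] evicts different keys when the same items are interleaved differently.
- *Hash seeds.* A sketch [3] is unaffected by order, but its collisions change with its random choices.

LD-Sketch [9] places a counter array in every bucket of a sketch. For a threshold $\phi$, an approximation parameter $\epsilon$ and $H=U/\phi$, its estimates have error at most $T=\epsilon\phi$. Its stated space is $O((H/\epsilon)\log(1/\delta))$ counters, where $\delta$ bounds a false positive probability. Huang and Lee show that reordering five items can change its verdict on a key. They propose sorting items at the remote sites, and they leave open how order affects counter-based techniques in general.

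This suggests asking whether a better hybrid could keep the error $T$ while making the variation between runs much smaller than $T$. Accuracy lower bounds do not exclude this, because an algorithm may make the same error every time.

We show that such stability is expensive. Write $k=U/T$ and $m=U/(\sigma+1)$, where $\sigma$ bounds the variation, and let $n$ be the number of keys. When $k$ and $m$ exceed an absolute constant, we prove the following.

- Every randomized estimator needs $\Omega(\min\{n,k^2,m/\log m\})$ bits, provided that $\sigma\ge\max\{\sqrt T,\log U\}$ or $T\ge(k\log U)^2$ (Theorem 1). Until a deterministic linear sketch becomes affordable, reducing the variation to $\sigma$ costs about as much as reducing the whole error to $\sigma$.
- A randomized heavy hitter detector with reproducible verdicts needs $\Omega(k^2/\log k)$ bits, where $k=H/\epsilon$. This assumes $\epsilon\le1/2$, $H\ge2$, $n\ge k^2$ and $T\ge(k\log k)^2$ (Theorem 2).
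- For deterministic estimators, a second argument covers every integer $\sigma\le T-1$ when $n\ge2\min\{m,k^2\}$ (Theorem 3). It is tight up to a constant factor when $k^2$ and $m$ are distinct fixed powers of $U$, and $n$ is a fixed power of $U$ with exponent above one (Corollary 1).

Section 2 defines the model. Sections 3 and 4 treat randomized and deterministic algorithms. Section 5 draws the consequences for LD-Sketch, Section 6 discusses earlier work, and Section 7 concludes. All proofs are in the Appendix.

## 2. Problem Formulation

Table 1 lists the main symbols. Logarithms and mutual information $\mathbb I$ are in base two, and $\operatorname{rms}(Z)=(\mathbb E Z^2)^{1/2}$.

Table 1: Notation.

| Notation | Meaning |
|---|---|
| $n$ | number of keys |
| $S(x)$, $\hat S(x)$ | true sum of key $x$, and its estimate |
| $U$ | upper bound on the volume of an epoch |
| $F_x(S)$ | reference value for key $x$ |
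| $T$, $\sigma$ | bias and spread |
| $k$, $m$ | $U/T$ and $U/(\sigma+1)$ |
| $B$ | memory in bits |

### 2.1. Reproducible Heavy Key Detection

An epoch is a stream of items $(x,v_x)$ with positive integer values. Its *histogram* is the vector $S$ of true sums. We call an integer vector $S$ *legal* if it is nonnegative and $\|S\|_1\le U$. Only streams with legal histograms are considered.

An algorithm reads the stream once and then answers a query about a key. Its seed $\omega$ comprises all its random choices and is not charged to its memory. Computation is unrestricted. The algorithm *uses $B$ bits* if, after each stream, its state has expected length at most $B$ in a prefix-free encoding. This convention admits dynamically growing arrays.

**Definition 1.** Let $\sigma\ge0$ be an integer. An estimator has *bias $T$ and spread $\sigma$* if there are reference values $F_x(S)$ such that, for every key $x$ and every stream with histogram $S$,

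$$|F_x(S)-S(x)|\le T,\qquad \operatorname{rms}\big(\hat S(x)-F_x(S)\big)\le\sigma .$$

For example, suppose that the error never exceeds $T$, and that independent executions on any two streams with the same histogram differ by at most $\sigma$ in root mean square. By Jensen's inequality, Definition 1 holds with $F_x(S)$ equal to the mean output on one fixed stream with histogram $S$.

**Definition 2.** A detector is *reproducible* if there are verdicts $F_x(S)\in\{0,1\}$ with two properties. First, $F_x(S)=1$ when $S(x)\ge\phi$, and $F_x(S)=0$ when $S(x)\le(1-\epsilon)\phi$. Second, for every key $x$ and every stream with histogram $S$, the detector returns $F_x(S)$ with probability at least $2/3$.

Between the two thresholds, either verdict is acceptable, provided that it is returned consistently.

### 2.2. Counter-based and Sketch-based Baselines

Each classical technique meets Definition 1 in its own way.

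**Lemma 1** ([13]). *An array of $\lceil m\rceil$ Misra–Gries counters underestimates each sum by an integer at most $U/(\lceil m\rceil+1)<\sigma+1$. It therefore has bias $0$ and spread $\sigma$, and uses $O(\lceil m\rceil\log(nU))$ bits.*

**Lemma 2** ([14]). *For $n\ge k>2$, there is a deterministic linear sketch with error at most $U/k$ and $O(k^2\min\{\log n,(\log n/\log k)^2\})$ counters of $O(\log U)$ bits each. It has bias $T$ and spread $0$.*

### 2.3. Overview of the Proofs

To *feed* a histogram means to present a fixed stream with that histogram. All our hard streams feed a histogram $a$ and then a histogram $c$. The reference value depends only on $a+c$, while the algorithm retains only $B$ bits about $a$.

We use this tension to find a path along which $S(x)$ moves by more than $2T$ while $F_x$ barely moves. The path needs a volume of roughly $B(\sigma+1)+T\sqrt B$. It cannot exist among legal histograms, so this quantity must exceed $U$. Its two terms give the two branches of the lower bound.

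## 3. Randomized Algorithms

### 3.1. Construction

We treat estimators and detectors together. A *scorer* with parameters $(\ell,T,s)$ has outputs and reference values in $[0,1]$. Its reference values satisfy $F_x(S)=0$ when $S(x)\le\ell$, and $F_x(S)=1$ when $S(x)\ge\ell+3T$. On every stream, its output is within root-mean-square distance $\tau=s/T$ of the reference value.

Put $\mu=U/s$, and assume

$$T\le\ell\le U/2,\qquad \mu\ge2,\qquad \sqrt T\le s\le \frac{T}{3600\log\mu}.\tag{1}$$

Define

$$d=\left\lfloor\min\left\{n,\Big(\frac{k}{72}\Big)^2,\frac{\mu}{21600\log\mu}\right\}\right\rfloor,\quad h=100s,\quad L=\lceil2\log\mu\rceil,\quad R=2hL+1 .$$

We suppose that $d\ge1$ and use only $d$ keys. Since $R\le900s\log\mu$ and $\tau\ge1/\mu$, we have

$$\frac1h\le\tau\le\frac1{3600},\quad 2^{-L}\le\tau^2,\quad 4R\le T,\quad 6Rd\le\frac U4,\quad 18T\sqrt d\le\frac U4.\tag{2}$$

For a standard Gaussian vector $g\in\mathbb R^d$ and $0\le j\le L$, a union bound gives

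$$\Pr\{\|h\sqrt j\,g\|_\infty>R-1\}\le2de^{-2L}\le2\mu^{-4}\le\tau^2.\tag{3}$$

**The random prefix.** Draw $g$ and an independent uniform vector $u\in[0,1)^d$. With coordinatewise rounding, set

$$a=\lfloor R\mathbf 1+hg+u\rfloor .$$

Feed $a$ if $\|hg\|_\infty\le R-1$, in which case $a$ is legal. Otherwise feed nothing. Let $M$ be the resulting state, and let $\Pi=(\omega,u,M)$.

**Smoothed reference values.** Fix a key $x$, and extend $F_x$ by zero to illegal integer vectors. Let $g'$ be standard Gaussian and let $v$ be uniform in $[0,1)^d$. For $j\ge1$, define

$$\Phi_j(y)=\mathbb E\,F_x(\lceil y+h\sqrt j\,g'\rceil),\qquad G_j(y)=\mathbb E\,\Phi_j(y-v).$$

Both functions are smooth and take values in $[0,1]$. Differentiating the Gaussian density shows that their gradients have Euclidean norm at most $1/h$. Also, $G_{j+1}(y)=\mathbb E\,G_j(y+hg)$.

Call $y\in\mathbb R^d$ *$r$-interior* if $\min_i y_i\ge rR$ and $\|y\|_1\le U-rRd$.

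### 3.2. Analysis

Write $P_W$ for orthogonal projection onto a subspace $W$. Once $O(B)$ directions of $g$ are revealed, the state says little about any remaining direction.

**Lemma 3.** *There is a subspace $W$, independent of $x$, with $\dim W\le5B$ such that every unit vector $w\in V=W^\perp$ satisfies*
$$\operatorname{rms}\big(\mathbb E[\langle w,g\rangle\mid\Pi,P_Wg]\big)\le1/2 .$$

Nevertheless, the state predicts the smoothed reference values.

**Lemma 4.** *For $1\le j\le L$ and every 2-interior $y$, some function $\hat G$ of $\Pi$ satisfies $\operatorname{rms}(\hat G-G_j(y+hg))\le3\tau$.*

Together, these facts force each round of smoothing to halve the slope along $V$, up to a small additive error.

**Lemma 5.** *Every 3-interior $y$ satisfies $\|P_V\nabla G_L(y)\|_2\le7\tau/h$.*

If $V$ is large, it contains a direction that takes some key from light to heavy. Lemma 5 makes the score change too slowly along it.

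**Lemma 6.** *A scorer satisfying (1) uses at least $d/10$ bits.*

### 3.3. Parameter Selection

Clipping the output of an estimator gives a scorer, and so does a majority vote of detectors. From here on, $C$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $k,m\ge C$. Suppose that (a) $\sigma\ge\max\{\sqrt T,\log U\}$, or (b) $T\ge(k\log U)^2$. Every randomized estimator with bias $T$ and spread $\sigma$ uses*
$$\Omega\big(\min\{n,\;k^2,\;m/\log m\}\big)\ \text{bits.}$$

**Theorem 2.** *Let $\epsilon\le1/2$, $\phi\le U/2$, $T=\epsilon\phi$ and $k=U/T\ge C$. If $n\ge k^2$ and $T\ge(k\log k)^2$, every reproducible detector uses $\Omega(k^2/\log k)$ bits.*

## 4. Deterministic Algorithms

### 4.1. Construction

Rounding Gaussian vectors is what forces $s\ge\sqrt T$ in Section 3. For deterministic estimators we can work with integers throughout.

Two histograms *collide* if feeding them produces the same state. We look for colliding pairs $(a_j,b_j)$ that all change one key in the same direction. Placing all the pairs side by side would take too much volume. We therefore choose $a_{j+1}$ close to $b_j$, so that most items are reused.

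### 4.2. Analysis

**Lemma 7.** *Consider a deterministic estimator with bias $T$ and spread $\sigma$. Let $(a_j,b_j)$, $1\le j\le J$, be colliding pairs of histograms, each histogram of volume at most $U/2$. If $\sum_{j<J}\|a_{j+1}-b_j\|_1\le U/2$, then every key $x$ satisfies*
$$\Big|\sum_{j}\big(a_j(x)-b_j(x)\big)\Big|\le2T+2J\sigma .$$

The next lemma supplies such pairs.

**Lemma 8.** *Let $A=(A_1,\dots,A_d)$ have independent, finite-valued coordinates. Let each label $Y_i$ be a function of $A_i$ that is uniform on $q\ge16$ values. Let $M$ be a function of $A$, and suppose that $\beta=\mathbb I(M;Y_1,\dots,Y_d)\le(d\log q)/4$.*

*Then there are an index $i$ and labels $y\ne y'$ such that, for every $J$, there are outcomes $p_1,p'_1,\dots,p_J,p'_J$ of $A$ with these properties:*

1. *$M(p_j)=M(p'_j)$ for every $j$.*
2. *Coordinate $i$ has label $y$ in every $p_j$, and label $y'$ in every $p'_j$.*
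3. *The Hamming distances between $p'_j$ and $p_{j+1}$ sum to at most $J(1+3\sqrt\beta)$.*

### 4.3. Parameter Selection

We apply Lemma 8 once with key names as labels, and once with digits of the sums as labels.

**Theorem 3.** *Let $k\ge C$, $\sigma+1\le T$ and $n\ge2\min\{m,k^2\}$. Every deterministic estimator with bias $T$ and spread $\sigma$ has*
$$B=\begin{cases}\Omega\big(\min\{m\log(n/m),\,k^2\}\big)&\text{if }m\le k^2,\\ \Omega\big(k^2\log(2m/k^2)\big)&\text{if }m\ge k^2.\end{cases}$$

Combining Theorem 3 with Lemmas 1 and 2 gives the following.

**Corollary 1.** *Fix $0<\alpha\le\gamma\le1<\nu$ with $\gamma\ne2\alpha$. Let $k=\Theta(U^\alpha)$, $m=\Theta(U^\gamma)$, $n=\Theta(U^\nu)$ and $\sigma+1\le T$. As $U\to\infty$, the optimal deterministic memory is $\Theta(\min\{m,k^2\}\log U)$ bits.*

For example, take $n=U^2$ and $T=U^{0.49}$. Error $T$ alone costs $O(U^{0.51}\log U)$ bits. Also requiring constant spread raises the deterministic cost to $\Theta(U\log U)$ bits, the cost of storing the stream.

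## 5. Consequences for LD-Sketch

**Hybrid designs.** Consider any estimator with bias $T$ that fits in the stated space of LD-Sketch, so that $B=O(k\log(1/\delta)\log(nU))$. Suppose that $n\ge k^2$, $T\ge(k\log U)^2$ and $B=o(k^2)$. Theorem 1 gives

$$\sigma+1=\Omega\!\left(\frac{T}{\log(1/\delta)\,\log(nU)\,\log U}\right).$$

The worst-case variation is thus within logarithmic factors of the entire error allowance.

**Borderline keys.** Table 2 of [9] gives no guarantee for sums just below $\phi$. Under the conditions of Theorem 2, merely treating the keys between the thresholds consistently requires memory nearly quadratic in $H/\epsilon$. Thresholding the sketch of Lemma 2, built for error $T/3$, matches this up to logarithmic factors.

**Ordering of data items.** Suppose that one remote site aggregates the whole epoch and sends one item per key. Keeping the items of value above $T$ then gives bias $T$ and spread $0$ with at most $k$ counters.

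With two sites, all our lower bounds apply. The proofs allow any fixed way of feeding $a$ and $c$. Each site may therefore aggregate and sort its own items perfectly, in ascending or descending order, before the two send in turn. Even unlimited versions of the sorting queues of [9] cannot avoid the bounds.

**Heavy changers.** If the first epoch is empty, the change of a key equals its sum in the second epoch. The lower bounds therefore also hold for estimating changes and detecting heavy changers.

**Shared seeds.** Our definitions measure variation over both seeds and orders. Two Count-Min sketches with the same seed agree exactly, although a small sketch with a fixed seed is inaccurate on some histograms. Our results do not rule out this weaker form of agreement.

## 6. Related Work

**Counter-based techniques.** Wang [17] proves that Misra–Gries uses optimal space, up to a constant factor, for deterministically listing heavy hitters with estimates. Mergeable summaries [1] preserve its error bound under merging, but need not preserve its answers. Feldman et al. [6] study how order-independent streaming computations can be distributed. These works do not bound memory in terms of spread.

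**Sketch-based techniques.** The quadratic term is familiar for deterministic linear sketches. Ganguly [7] proves it for deterministic algorithms that support deletions. The use of a projected basis vector in Lemma 6 follows the argument of Gluskin and Ganguly, as presented in [14].

Reductions from turnstile algorithms to linear sketches appear in [7, 10, 11]. Closest to Lemma 7 is the work of Kallaugher and Price [10], who chain collisions for exactly computed functions and note that approximation errors accumulate along a chain. We control this accumulation without deletions and within a volume budget. Our contribution is the dependence on $\sigma$ and its validity for randomized algorithms.

**Pseudo-deterministic streaming.** Goldwasser et al. [8] require a canonical answer for each stream, and linear lower bounds for frequency moments were recently proved in that model [18]. There the answer may depend on the order, so Misra–Gries already qualifies for point queries. Our reference values depend only on the histogram.

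**Proof techniques.** Lemma 3 adapts the conditioning argument used in correlation rounding [15]. The shared rounding offset is subtractive dithering [16]. Lemma 8 rests on Marton's transportation inequality [12]. Encoding information at geometrically increasing scales, as in Theorem 3, is a device from sparse recovery lower bounds [5].

## 7. Conclusions

In the ranges of Theorems 1 and 3, and with enough keys, either an accurate counter array or a deterministic linear sketch is a nearly optimal way to obtain reproducible estimates. No combination of counters, hashing and presorting saves more than polylogarithmic factors.

We do not determine those factors for randomized algorithms. We also leave open the randomized trade-off when both $\sigma<\max\{\sqrt T,\log U\}$ and $T<(k\log U)^2$.

## References

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, and K. Yi. Mergeable Summaries. In *Proc. of PODS*, 2012.

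[2] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] G. Cormode and S. Muthukrishnan. An Improved Data Stream Summary: The Count-Min Sketch and its Applications. *Journal of Algorithms*, 2005.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2006.

[5] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff. Lower Bounds for Sparse Recovery. In *Proc. of SODA*, 2010.

[6] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina. On Distributing Symmetric Streaming Computations. In *Proc. of SODA*, 2008.

[7] S. Ganguly. Lower Bounds on Frequency Estimation of Data Streams. In *Proc. of CSR*, 2008.

[8] S. Goldwasser, O. Grossman, S. Mohanty, and D. P. Woodruff. Pseudo-Deterministic Streaming. In *Proc. of ITCS*, 2020.

[9] Q. Huang and P. P. C. Lee. A Hybrid Local and Distributed Sketching Design for Accurate and Scalable Heavy Key Detection in Network Data Streams. *Computer Networks*, 2015.

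[10] J. Kallaugher and E. Price. Separations and Equivalences between Turnstile Streaming and Linear Sketching. In *Proc. of STOC*, 2020.

[11] Y. Li, H. L. Nguyễn, and D. P. Woodruff. Turnstile Streaming Algorithms Might as Well Be Linear Sketches. In *Proc. of STOC*, 2014.

[12] K. Marton. A Simple Proof of the Blowing-Up Lemma. *IEEE Transactions on Information Theory*, 1986.

[13] J. Misra and D. Gries. Finding Repeated Elements. *Science of Computer Programming*, 1982.

[14] J. Nelson, H. L. Nguyễn, and D. P. Woodruff. On Deterministic Sketching and Streaming for Sparse Recovery and Norm Estimation. arXiv:1206.5725, 2012.

[15] P. Raghavendra and N. Tan. Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies. In *Proc. of SODA*, 2012.

[16] L. Schuchman. Dither Signals and Their Effect on Quantization Noise. *IEEE Transactions on Communication Technology*, 1964.

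[17] Y. Wang. Tight Streaming Lower Bounds for Deterministic Approximate Counting. arXiv:2406.12149, 2024.

[18] Pseudodeterministic Approximation of Frequency Moments Requires Linear Space. arXiv:2612.17953, 2026.

## Appendix: Proofs

Besides the chain rule, data processing and Fano's inequality, we use three published facts.

- **Gaussian rate–distortion bound** [4]. If a standard normal $N$ can be estimated from $X$ with mean squared error at most $D$, then $\mathbb I(N;X)\ge\frac12\log(1/D)$.
- **Poincaré inequality** [2]. If $X$ is standard Gaussian, or uniform on a unit cube, then $\operatorname{Var}\psi(X)\le\mathbb E\|\nabla\psi(X)\|_2^2$ for every smooth bounded $\psi$.
- **Marton's inequality** [12]. If $Q$ is a product distribution on at most $d$ finite coordinates, then any distribution $P$ can be coupled with $Q$ at expected Hamming distance at most $\sqrt{(d/2)\,\mathrm{KL}(P\|Q)}$.

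### Proof of Lemma 3

We build $W$ greedily and charge each new direction to the information in the state. Since $(\omega,u)$ is independent of $g$, the information $\mathbb I(g;\Pi)$ is at most the entropy of $M$, which is at most $B$.

Start with $W=\{0\}$. While some unit vector $w\perp W$ violates the claim, add it to $W$. For such a vector, $N=\langle w,g\rangle$ can be estimated from $(\Pi,P_Wg)$ with mean squared error below $3/4$. As $N$ is independent of $P_Wg$,

$$\mathbb I(N;\Pi\mid P_Wg)=\mathbb I(N;\Pi,P_Wg)\ge\tfrac12\log\tfrac43>\tfrac15 .$$

By the chain rule, these terms sum to at most $\mathbb I(g;\Pi)\le B$. Hence at most $5B$ vectors are added. □

### Proof of Lemma 4

We continue the stream with a suffix that cancels the rounding offset. Draw an independent standard Gaussian $g'$, and set

$$c=\lceil y+h\sqrt j\,g'-R\mathbf 1-u\rceil .$$

Let $Z\in[0,1]$ be the output for $x$ after resuming from $M$ and feeding $c$. Put $Z=0$ if this is undefined. Then $Z$ is a function of $(\Pi,g')$.

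Let $v$ be the fractional part of $R\mathbf 1+hg+u$. It is uniform on $[0,1)^d$ and independent of $(g,g')$. Since $a=R\mathbf 1+hg+u-v$ is an integer vector,

$$a+c=\lceil y+hg-v+h\sqrt j\,g'\rceil.\tag{4}$$

By (3), with probability at least $1-2\tau^2$, all coordinates of $hg$ and $h\sqrt j\,g'$ are at most $R-1$ in absolute value. In that case $a$ was fed, $c\ge y-2R\mathbf 1\ge0$, and $\|a+c\|_1\le\|y\|_1+2Rd\le U$. The pair $(a,c)$ and this event are independent of $\omega$, so the scorer's guarantee yields

$$\mathbb E\big(Z-F_x(a+c)\big)^2\le\tau^2+2\tau^2\le4\tau^2 .$$

Let $\hat G$ be the average of $Z$ over $g'$. By (4) and Jensen's inequality,

$$\operatorname{rms}\big(\hat G-\Phi_j(y+hg-v)\big)\le2\tau .$$

For fixed $g$, the mean of $\Phi_j(y+hg-v)$ is $G_j(y+hg)$. By the Poincaré inequality on the cube, its variance is at most $1/h^2\le\tau^2$. The triangle inequality completes the proof. □

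### Proof of Lemma 5

We prove a contraction for one round of smoothing and then iterate it. Put $\lambda_j(y)=h\|P_V\nabla G_j(y)\|_2$, so that $\lambda_j\le1$ everywhere.

Fix $1\le j<L$, a 2-interior $y$, and a unit vector $w\in V$. Define

$$N=\langle w,g\rangle,\quad \hat N=\mathbb E[N\mid\Pi,P_Wg],\quad X=G_j(y+hg),\quad \bar X=\mathbb E[X\mid P_Wg].$$

Gaussian integration by parts gives $h\langle w,\nabla G_{j+1}(y)\rangle=\mathbb E[XN]$. Since $\bar X$ is independent of $N$,

$$\mathbb E[XN]=\mathbb E[(X-\bar X)\hat N]+\mathbb E[(X-\bar X)(N-\hat N)].$$

For the first term, apply the Gaussian Poincaré inequality on $V$, conditionally on $P_Wg$. It gives $\operatorname{rms}(X-\bar X)\le\operatorname{rms}(\lambda_j(y+hg))$. Lemma 3 gives $\operatorname{rms}(\hat N)\le1/2$.

For the second term, $N-\hat N$ is orthogonal to every bounded function of $(\Pi,P_Wg)$. We may therefore replace $\bar X$ by the function $\hat G$ of Lemma 4. Since $\operatorname{rms}(N-\hat N)\le1$, this term is at most $3\tau$.

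Applying Cauchy–Schwarz and maximizing over $w$, we obtain $\lambda_{j+1}(y)\le\frac12\operatorname{rms}(\lambda_j(y+hg))+3\tau$. Hence

$$\lambda_{j+1}(y)^2\le\tfrac12\,\mathbb E\,\lambda_j(y+hg)^2+18\tau^2.\tag{5}$$

Now let $y$ be 3-interior, and put $E_j=\mathbb E\,\lambda_j(y+h\sqrt{L-j}\,g)^2$. By (3), the point $y+h\sqrt{L-j-1}\,g$ is 2-interior except with probability at most $\tau^2$. Use (5) when it is 2-interior, and $\lambda_{j+1}\le1$ otherwise. This gives

$$E_{j+1}\le\tfrac12E_j+19\tau^2 .$$

Since $E_1\le1$, we conclude that $\lambda_L(y)^2=E_L\le2^{1-L}+38\tau^2\le40\tau^2<(7\tau)^2$. □

### Proof of Lemma 6

We construct a segment parallel to $V$ that crosses both thresholds. Suppose that $B<d/10$. Then $P_V$ has trace at least $d/2$. So for some key $x$, the column $z$ of $P_V$ indexed by $x$ has $z_x\ge1/2$. This vector lies in $V$ and satisfies $\|z\|_2\le1$ and $\|z\|_1\le\sqrt d$.

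Let $t^*=(3T+2R)/z_x\le7T$. For $0\le t\le t^*$, define

$$y(t)_x=\ell-R+tz_x,\qquad y(t)_i=3R+7T|z_i|+tz_i\quad(i\ne x).$$

Every coordinate is at least $3R$, because $\ell\ge T\ge4R$. By (2),

$$\|y(t)\|_1\le\ell+3T+R+3Rd+14T\sqrt d\le\frac U2+18T\sqrt d+3Rd\le U-3Rd .$$

The whole segment is thus 3-interior. Lemma 5, applied to the key $x$, gives

$$|G_L(y(t^*))-G_L(y(0))|\le7T\cdot\frac{7\tau}{h}=0.49 .$$

On the other hand, $G_L(y(t))$ is the mean of $F_x$ at $\lceil y(t)-v+h\sqrt L\,g'\rceil$. By (3), except with probability at most $\tau^2$, this vector is within $R$ of $y(t)$ in every coordinate, and is therefore legal. Its coordinate $x$ is then at most $\ell$ when $t=0$, and at least $\ell+3T$ when $t=t^*$. So $G_L(y(0))\le\tau^2$ and $G_L(y(t^*))\ge1-\tau^2$, a contradiction. □

### Proof of Theorem 1

Assume (a). Put $s=3600(\sigma+1)$, so that $\mu=m/3600$, and let $T'=\max\{T,\,3600s\log\mu\}$. Assumption (a) gives $s^2\ge T'$. For large $C$,

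$$k'=\frac U{T'}=\min\Big\{k,\frac{\mu}{3600\log\mu}\Big\}\ge72 .$$

Apply the map $t\mapsto\min\{1,\max\{0,t/T'-2\}\}$ to both the outputs and the reference values. The new reference value is $0$ when $S(x)\le T'$, and $1$ when $S(x)\ge4T'$. The map is $(1/T')$-Lipschitz, so we obtain a scorer with parameters $(T',T',s)$.

This scorer satisfies (1), and $d\ge1$ for large $C$. Since $k'^2\ge\min\{k^2,\mu/(3600\log\mu)\}$, Lemma 6 gives the claim.

Now assume that (b) holds and (a) fails. As $\sqrt T\ge\log U$, we have $\sigma<\sqrt T$. The estimator therefore also has spread $\sigma'=\lceil\sqrt T\rceil$, which satisfies (a). The corresponding ratio is

$$m'=\frac U{\sigma'+1}\ge\frac{k\sqrt T}3\ge\frac{k^2\log U}3 .$$

Since $m'\le U$, case (a) gives $B=\Omega(\min\{n,k^2\})$. □

### Proof of Theorem 2

Take $\ell=(1-\epsilon)\phi$ and $s=T/(k\log k)$. Then $\tau=1/(k\log k)$ and $\mu=k^2\log k$. The hypotheses imply (1) and $d=\Omega(k^2)$.

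The majority of $O(\log k)$ independent copies of the detector differs from $F_x(S)$ with probability at most $\tau^2$. It is thus a scorer with parameters $(\ell,T,s)$ that uses $O(B\log k)$ bits. Lemma 6 gives $B\log k=\Omega(k^2)$. □

### Proof of Lemma 7

We choose suffixes that make consecutive pairs share a histogram. Let $z_j=a_{j+1}-b_j$, with positive and negative parts $z_j^+,z_j^-\ge0$. Define

$$c_j=\sum_{i<j}z_i^-+\sum_{j\le i<J}z_i^+ .$$

Then $c_j\ge0$, $\|c_j\|_1\le U/2$, and $b_j+c_j=a_{j+1}+c_{j+1}$.

Feeding $c_j$ after $a_j$ gives the same output as feeding it after $b_j$. Hence $|F_x(a_j+c_j)-F_x(b_j+c_j)|\le2\sigma$. Summing over $j$ gives

$$|F_x(a_1+c_1)-F_x(b_J+c_J)|\le2J\sigma .$$

Each of these two reference values is within $T$ of the corresponding true sum. The claim follows because $(a_1+c_1)-(b_J+c_J)=\sum_j(a_j-b_j)$. □

### Proof of Lemma 8

We find a distribution on colliding pairs whose two marginals are close. The labels are independent, so $\sum_i\mathbb I(M;Y_i)\le\beta$. Fix $i$ with $\mathbb I(M;Y_i)\le\beta/d$.

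Let $A'$ be a conditionally independent copy of $A$ given $M$, and let $Y'_i$ be its $i$-th label. By data processing, $\mathbb I(A;Y'_i)\le\beta/d$. In particular, the entropy of $Y_i$ given $Y_i'$ is at least $\frac34\log q$. Fano's inequality gives

$$\Pr\{Y_i\ne Y_i'\}\ge\frac34-\frac1{\log q}\ge\frac12 .$$

Write $A_{-i}$ for $A$ without coordinate $i$. It is independent of $Y_i$, so

$$\mathbb I(A_{-i};Y_i,Y_i')=\mathbb I(A_{-i};Y_i'\mid Y_i)\le\mathbb I(A;Y_i')\le\beta/d .$$

By symmetry, the same bound holds for $A'_{-i}$.

Let $\Delta(y,y')$ be the least expected Hamming distance over couplings of the laws of $A_{-i}$ and $A'_{-i}$, both conditioned on $(Y_i,Y'_i)=(y,y')$. Compare each of these laws with the unconditioned product law. Marton's inequality, the triangle inequality and Jensen's inequality give

$$\mathbb E\,\Delta(Y_i,Y_i')\le2\sqrt{(d/2)(\beta/d)}=\sqrt{2\beta}.$$

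Hence some pair $y\ne y'$ of positive probability has $\Delta(y,y')\le2\sqrt{2\beta}\le3\sqrt\beta$.

Let $P$ be the law of $(A,A')$ given these labels. Restoring coordinate $i$, we obtain a coupling $Q$ of the second marginal of $P$ with its first marginal, at expected distance at most $1+3\sqrt\beta$.

Draw $(p_1,p'_1)$ from $P$. Then repeatedly draw $p_{j+1}$ from $Q$ given $p'_j$, and $p'_{j+1}$ from $P$ given $p_{j+1}$. Every pair $(p_j,p'_j)$ has law $P$, which gives properties 1 and 2. Property 3 holds in expectation, and so it holds for some realization. □

### Proof of Theorem 3

Write $s=\sigma+1$. In both constructions, $M$ is the state after the random histogram is fed.

**Names as labels.** Let $d=\lfloor\min\{m,k^2\}/8\rfloor$ and $q=\lfloor n/d\rfloor\ge16$. Take $d$ disjoint groups of $q$ keys. Let $A_i=Y_i$ be a uniform key from group $i$, and give each chosen key the sum $4s$. The volume is at most $U/2$, and $\beta\le B$.

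Suppose that $B\le(d\log q)/4$. Apply Lemma 8 with $J=\lceil T/s\rceil\le2T/s$. The total difference on key $y$ is $4sJ>2T+2J\sigma$, so the distance hypothesis of Lemma 7 must fail. One unit of Hamming distance contributes $8s$ to the $\ell_1$ distance. Therefore

$$16T(1+3\sqrt B)>U/2,$$

which gives $B=\Omega(k^2)$. In all cases, then, $B=\Omega(\min\{d\log q,k^2\})$. This proves the theorem for $m<256k^2$.

**Digits as labels.** Now let $m\ge256k^2$. Put $d=\lfloor k^2\rfloor$ and $D=\lfloor\log_{32}(m/(8d))\rfloor\ge1$. For $1\le i\le d$, give key $i$ the sum

$$8s\sum_{l=0}^{D-1}Y_{i,l}\,32^l,$$

where the digits $Y_{i,l}$ are independent and uniform in $\{0,\dots,15\}$. Each sum is below $4s\cdot32^D\le U/(2d)$, so the volume is at most $U/2$.

By the chain rule, there are a position $l$ and a fixing of all higher digits under which

$$\beta=\mathbb I(M;Y_{1,l},\dots,Y_{d,l})\le B/D .$$

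Let $A_i$ consist of the unfixed digits of key $i$, with label $Y_{i,l}$. Put $\eta=8s\cdot32^l$, so that $8s\le\eta\le U/(2d)\le T$.

The digits below position $l$ contribute less than $\eta/2$ to a sum. Different labels thus give sums that differ by more than $\eta/2$, with the sign determined by the labels. One unit of Hamming distance contributes at most $16\eta$ to the $\ell_1$ distance.

If $\beta\le d$, apply Lemma 8 with $q=16$ and $J=\lceil8T/\eta\rceil\le9T/\eta$. The total difference on key $i$ exceeds $J\eta/2\ge2T+2J\sigma$ in absolute value. Lemma 7 then forces

$$144T(1+3\sqrt\beta)>U/2 .$$

So $\beta=\Omega(k^2)$, and this also holds if $\beta>d$. We conclude that $B\ge D\beta=\Omega(k^2\log(2m/k^2))$. □
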